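# The Cost of a Noisy Link in Two-Player Systems with Unstable Optimal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-player problem of decentralized LQG control, Player 2 sees the measurement of Player 1, and the optimal controller is linear and explicitly known. We ask what happens when the shared measurement arrives with white noise of small amplitude $\sigma$ and the action of Player 1 is not transmitted. We work in continuous time, with average cost and the standard regularity assumptions. Two growth rates of Player 1's noiseless controller decide the answer: the rate $\lambda$ of the fastest mode that Player 2 needs, and the rate $\Lambda$ of the fastest unstable mode that Player 2 does not need (zero if there is none). For every plant with $\lambda>0$, the optimal cost over causal nonlinear strategies exceeds the noiseless optimum by $\sigma^{\theta+o(1)}$, where
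$$\theta=\max\left\{\frac{2(\lambda+\Lambda)}{3\lambda+\Lambda},\ \frac{2\Lambda}{\lambda+\Lambda}\right\}.$$
Every exponent in $[2/3,2)$ occurs. For the same plants, the best linear strategies lose order $1/\log(1/\sigma)$, and the best time-invariant linear strategies lose a constant. If $\lambda<0$, the loss is $O(\sigma^2)$. The boundary case $\lambda=0$ is not treated.

## 1 Introduction

Most explicit solutions in decentralized control rely on exact sharing of information. A player who knows everything that another player knows can reproduce that player's computation. In the two-player solution of Lessard and Lall [1], Player 2 runs a copy of Player 1's estimator. Lessard and Lall point out that their model gives both players the very same signal, and that the appropriate notion of decentralized stability is unsettled.

The issue matters because Player 1's controller may be unstable. The original is stabilized by its loop through the plant. The copy has no such loop, and any discrepancy between the two grows exponentially. We therefore study the same plant and cost under the constraint that

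- Player 1 measures $y_1$ and chooses $u_1$;
- Player 2 measures $y_1+\sigma\cdot\text{noise}$ and $y_2$, and chooses $u_2$.

This problem is not partially nested for $\sigma>0$. Our main result, Theorem 3, gives the excess over the noiseless optimal cost as $\sigma\to0$.

| Strategies | $\lambda<0$ | $\lambda>0$ |
|---|---|---|
| linear time-invariant | $O(\sigma^2)$ | order $1$ |
| linear | $O(\sigma^2)$ | order $1/\log(1/\sigma)$ |
| all | $O(\sigma^2)$ | $\sigma^{\theta+o(1)}$ |

The main contribution is the exact exponent $\theta$ for all plants with $\lambda>0$. It depends on modes that have no effect on Player 2's noiseless action, because Player 1 can use those modes as a nearly free communication channel. As a consequence, attaching an independent control loop to a plant can lower its optimal cost by a power of $\sigma$.

Section 2 states the problem, and Section 3 reduces it to an estimation problem. Section 4 gives the main result, Section 5 interprets it, and Section 6 contains the proofs.

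### 1.1 Prior work

Linear optimality for partially nested teams is due to Ho and Chu [2]. The solution in [1] was extended to chains in [3], and structural results for more general graphs appear in [4]. These works assume exact sharing. Noise between subcontrollers and network realizability are studied for linear controllers in [5, 6, 7]. For finite-horizon teams, small observation noise changes the optimal cost only slightly under regularity conditions [8]. To our knowledge, the published literature gives no rates for the present infinite-horizon problem.

Nonlinear strategies can beat linear ones when information is not nested [9], and quantization can win by an unbounded factor [10, 11]. Signaling through a plant is also studied in [12].

Our construction combines known devices. Carrying information on unstable dynamics goes back to Schalkwijk and Kailath [13] and Elia [14]. Writing a symbol by choosing a lattice coset is quantization index modulation [15]. Sending only parities to a receiver with side information is binning [16]. The lower bounds start from Le Cam's two-point method.

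## 2 Preliminaries

We write $f\lesssim g$ when $f\le Cg$ with $C$ independent of $\sigma$, time, and the strategies, and $f\asymp g$ when both directions hold. The power of a process is
$$\|f\|^2=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|f|^2dt .$$
The matrices $E_1,E_2$ are the block columns of the identity.

### 2.1 The noiseless solution

The plant is
$$dx=(Ax+B_2u)\,dt+B_1dw,\qquad dy=C_2x\,dt+D_{21}dw,\qquad z=C_1x+D_{12}u .$$
Here $x\in\mathbb R^n$, $w$ is a standard Brownian motion, and $A,B_2,C_2$ are block lower triangular with blocks $A_{ij},B_{ij},C_{ij}$, $i,j\in\{1,2\}$. Put $Q=C_1^{\mathsf T}C_1$, $S=C_1^{\mathsf T}D_{12}$, $R=D_{12}^{\mathsf T}D_{12}$ and $V=D_{21}D_{21}^{\mathsf T}$. We make the assumptions of [1] throughout.

- **A1.** The realization is minimal, both subsystems are nonempty, and $R,V>0$.
- **A2.** Each $(C_{ii},A_{ii},B_{ii})$ is stabilizable and detectable.
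- **A3.** For all imaginary $s$, $\begin{bmatrix}A-sI&B_2\\C_1&D_{12}\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-sI&B_1\\C_2&D_{21}\end{bmatrix}$ has full row rank.

Let $(X,K)$ and $(Y,L)$ be the centralized Riccati solutions and gains. We use the following facts from [1, Theorem 6, Lemmas 7 and 9]. There are gains
$$\hat K=\begin{bmatrix}0&0\\H&J\end{bmatrix},\qquad \hat L=\begin{bmatrix}M&0\\ *&0\end{bmatrix}$$
such that the optimal noiseless controller is
$$d\zeta=F\zeta\,dt+G\,dy_1,\qquad d\xi=(A_L\xi+B_2u)\,dt-L\,dy,\qquad u=K\zeta+\hat K(\xi-\zeta), \tag{1}$$
where $F=A+B_2K+\hat LC_2$ and $G=-\hat LE_1$. The matrices
$$A_K=A+B_2K,\quad A_L=A+LC_2,\quad A_J=A_{22}+B_{22}J,\quad A_M=A_{11}+MC_{11}$$
and $\hat A=A+B_2\hat K+\hat LC_2$ are Hurwitz. There are matrices $\hat Y\ge Y$ and $\hat X\ge X$ with
$$\begin{gathered}\hat A(\hat Y-Y)+(\hat Y-Y)\hat A^{\mathsf T}+(\hat L-L)V(\hat L-L)^{\mathsf T}=0,\\ \big[(\hat Y-Y)C_2^{\mathsf T}+(\hat L-L)V\big]E_1=0,\end{gathered}\tag{2}$$
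$$\begin{gathered}E_2^{\mathsf T}\big[B_2^{\mathsf T}\hat X+S^{\mathsf T}+R\hat K\big]=0,\\ E_2^{\mathsf T}\big[(\hat X-X)\hat LC_2+\hat X(A+B_2\hat K)+A^{\mathsf T}\hat X+Q+S\hat K\big]=0.\end{gathered}\tag{3}$$
The two blocks of the last identity are the linear equation for $\Phi$ and the Riccati equation for $\tilde X$ in [1]. Let $\mathcal J_0$ be the cost $\|z\|^2$ of (1).

Put $K_1=E_1^{\mathsf T}K$ and $\bar C=E_1^{\mathsf T}C_2$. Then $u_1=K_1\zeta$ and $F+G\bar C=A_K$. In particular, $pG\ne0$ for every left eigenvector $p$ of $F$ whose eigenvalue has positive real part.

### 2.2 Needed and spare modes

Player 2's controller has state $(\zeta,\xi)$ and matrices
$$\mathbb A=\begin{bmatrix}F&0\\B_2(K-\hat K)&A_L+B_2\hat K\end{bmatrix},\quad \mathbb B=-\begin{bmatrix}\hat L\\L\end{bmatrix},\quad \mathbb C=E_2^{\mathsf T}\begin{bmatrix}K-\hat K&\hat K\end{bmatrix}.$$
Let $\mathcal U$ be the undetectable subspace of $(\mathbb C,\mathbb A)$, that is, the unobservable part of the spectral subspace for the closed right half-plane. Let $\mathcal N$ be its projection onto the $\zeta$ coordinates. This subspace is $F$-invariant, and we call its modes *spare*.

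On $\mathcal U\cap\{\zeta=0\}$ we have $\hat K\xi=0$, so $\mathbb A$ acts there as the Hurwitz matrix $A_L$. The intersection is therefore zero, and $\mathcal U=\{(\zeta,\Xi\zeta):\zeta\in\mathcal N\}$ for a linear map $\Xi$.

Let $\Pi$ have orthonormal rows and kernel $\mathcal N$, and define $F_a$ by $\Pi F=F_a\Pi$. We call the modes of $F_a$ *needed*. Define
$$\lambda=\max\operatorname{Re}\operatorname{spec}F_a,\qquad \Lambda=\max\big(\{0\}\cup\operatorname{Re}\operatorname{spec}F|_{\mathcal N}\big),$$
with $\lambda=-\infty$ if $\mathcal N=\mathbb R^n$.

### 2.3 Problem statement

Player 2 receives $r=y_1+\sigma w_0$, where $w_0$ is an independent standard Brownian motion. We take $x(0)\sim N(0,\hat Y)$, so that the filters start in steady state.

Strategies are causal measurable maps $u_1=\gamma_1(y_1)$ and $u_2=\gamma_2(r,y_2)$ whose values are locally square integrable for Wiener-almost every input. Let $y_i^\circ$ be $y_i$ with the response to $u_i$ subtracted. A pair is *admissible* if the loop equations have a solution such that

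- $u_1$ is adapted to $y_1^\circ$, and $u_2$ is adapted to $(r,y_2^\circ)$;
- $\mathbb E\int_0^T|u|^2<\infty$ for all $T$, and $\sup_t\mathbb E|x(t)|^2<\infty$.

These conditions express well-posedness and mean-square stability. A strategy is *linear* if it integrates a locally bounded deterministic kernel $k(t,s)$ against the player's observations. It is *time-invariant* if, in addition, $k$ depends only on $t-s$.

Let $\mathcal J(\sigma)$, $\mathcal J_{\rm lin}(\sigma)$ and $\mathcal J_{\rm ti}(\sigma)$ be the infima of $\|z\|^2$ over all, linear, and time-invariant admissible pairs.

## 3 Reduction to an estimation problem

Write $x(0)$ as the sum of $\xi_0\sim N(0,\hat Y-Y)$ and an independent $N(0,Y)$ vector. Stars denote the signals of the noiseless loop (1), driven by the same $w$, with $\zeta^*(0)=0$ and $\xi^*(0)=\xi_0$. For an admissible pair, put $\Delta x=x-x^*$, and likewise for other signals. Define
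$$d\nu=dy^*-C_2\xi^*dt,\qquad d\nu_1=dy_1^*-\bar C\zeta^*dt,\qquad \varpi=\xi^*-\zeta^* .$$

Since $\xi^*$ is a Kalman filter, $\nu$ is a Brownian motion, and $x^*-\xi^*$ is independent of $\xi_0$ and the past of $\nu$. Moreover,
$$d\varpi=\hat A\varpi\,dt+(\hat L-L)\,d\nu,\qquad d\nu_1=\bar C\varpi\,dt+E_1^{\mathsf T}d\nu .$$
By (2), the Kalman gain for estimating $\varpi$ from $\nu_1$ is zero. So $\nu_1$ is a Brownian motion, and $\varpi$ is independent of its past.

The same innovations can be computed from the actual signals. Let $\xi$ solve the second equation of (1) with the actual $u,y$ and $\xi(0)=\xi_0$, and let
$$d\hat x=(A_M\hat x+B_{11}u_1)\,dt-M\,dy_1,\qquad \hat x(0)=0. \tag{4}$$
The errors of these filters do not depend on $u$. Hence $\xi=\xi^*+\Delta x$, $\hat x=E_1^{\mathsf T}\zeta^*+\Delta x_1$, and $d\nu_1=dy_1-C_{11}\hat x\,dt$. Thus $\nu_1$ generates the filtration of $y_1^\circ$, and $\Delta x_1,\Delta u_1$ are adapted to it. With $v=C_{11}\Delta x_1$,
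$$dy_1=(\bar C\zeta^*+v)\,dt+d\nu_1,\qquad d\zeta^*=A_K\zeta^*dt+G\,d\nu_1=F\zeta^*dt+G(dy_1-v\,dt). \tag{5}$$
In particular, $\zeta^*$ and $e=(v,\Delta u_1)$ are causal functionals of $y_1$.

**Lemma 1.** *Every admissible pair satisfies $\|z\|^2-\mathcal J_0=\|\Delta z\|^2\asymp\|\Delta x\|^2+\|\Delta u\|^2$.*

**Proof.** Let $\psi=X\zeta^*+\hat X\varpi$, and let $\Omega_u,\Omega_x$ be the two bracketed matrices in (3). Since $\Delta z$ is adapted to $(\xi_0,\nu,w_0)$, we may replace $x^*$ by $\xi^*$ in $\mathbb E[\Delta z^{\mathsf T}z^*]$. Itô's formula and the Riccati equation for $X$ give
$$\frac{d}{dt}\mathbb E[\Delta x^{\mathsf T}\psi]+\mathbb E[\Delta z^{\mathsf T}z^*]=\mathbb E\big[(\Delta u^{\mathsf T}\Omega_u+\Delta x^{\mathsf T}\Omega_x)\varpi\big].$$
By (3), the right side involves only $\Delta u_1$ and $\Delta x_1$, so it vanishes. As $\mathbb E[\Delta x^{\mathsf T}\psi]$ is bounded, the equality follows.

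Next put $A_0=A-B_2R^{-1}S^{\mathsf T}$ and $C_0=C_1-D_{12}R^{-1}S^{\mathsf T}$. Both $\Delta\dot x-A_0\Delta x$ and $C_0\Delta x$ are linear functions of $\Delta z$. By A3, some $A_0+H_0C_0$ has no imaginary eigenvalue. Integrating its stable part forward and its unstable part backward gives
$$\int_0^T|\Delta x|^2\lesssim\int_0^T|\Delta z|^2+|\Delta x(T)|^2 .$$
So $\|\Delta x\|\lesssim\|\Delta z\|$. The bound on $\Delta u$ follows from $R>0$, and the reverse inequality is immediate. ∎

Let $a=\Pi\zeta^*$ be the needed part of the state. For an estimate $\hat a$, define
$$\mathcal E=\|\Delta x_1\|^2+\|\Delta u_1\|^2+\|a-\hat a\|^2 .$$

**Lemma 2.**

*(i) For every admissible pair there is an estimate $\hat a$, adapted to $(r,y_2^\circ)$, with $\mathcal E\lesssim\|z\|^2-\mathcal J_0+\sigma^2$.*

*(ii) Suppose Player 1's loop is well-posed, $\hat a$ is a causal functional of $r$, and $x_1,u_1,\hat a$ have bounded second moments. Then some $\gamma_2$ gives an admissible pair with $\|z\|^2-\mathcal J_0\lesssim\mathcal E+\sigma^2$. It is linear, or time-invariant, whenever $\hat a$ is.*

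**Proof.** Write $\tilde y=(r,y_2)$ and $\hat\chi=(\hat\zeta,\hat\xi)$.

(i) Choose $\mathbb H$ so that $\mathbb A+\mathbb H\mathbb C$ is Hurwitz on $\mathbb R^{2n}/\mathcal U$, and let
$$d\hat\chi=\mathbb A\hat\chi\,dt+\mathbb B\,d\tilde y+\mathbb H(\mathbb C\hat\chi-u_2)\,dt .$$
Modulo $\mathcal U$, the error $\hat\chi-(\zeta^*,\xi^*)$ obeys a stable equation driven by $\Delta x$, $\Delta u_2$ and $\sigma\,dw_0$. Take $\hat a=\Pi\hat\zeta$ and apply Lemma 1.

(ii) Fix $\alpha>\max(\lambda,0)$, and let Player 2 use
$$d\hat\chi=\mathbb A\hat\chi\,dt+\mathbb B\,d\tilde y+\big(\alpha\Pi^{\mathsf T}(\hat a-\Pi\hat\zeta),\,0\big)\,dt,\qquad u_2=\mathbb C\hat\chi .$$
Call a term *small* if it has power $\lesssim\mathcal E+\sigma^2$ or is a constant matrix times $\sigma\,dw_0$. Put $\phi=\hat\zeta-\zeta^*$. By (5), $\Pi\phi$ obeys an equation with Hurwitz matrix $F_a-\alpha I$ and small inputs, so it is small. The component $\phi_{\mathcal N}=(I-\Pi^{\mathsf T}\Pi)\phi$ satisfies $d\phi_{\mathcal N}=F\phi_{\mathcal N}\,dt+\text{small}$.

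Set $(\tilde\zeta,\tilde\xi)=\hat\chi-(\phi_{\mathcal N},\Xi\phi_{\mathcal N})$. Then $\tilde\zeta-\zeta^*$ is small. Since $\mathcal U$ is invariant and unobservable, $u_2=\mathbb C(\tilde\zeta,\tilde\xi)$ and
$$d\tilde\xi=\big(A_L\tilde\xi+B_2E_1K_1\tilde\zeta+B_2E_2u_2\big)dt-L\,dy+\text{small}.$$
Hence $\tilde\xi-\xi$ is small, and $\Delta u_2=J\Delta x_2+\text{small}$. Since $A_J$ is Hurwitz, $\Delta x_2$ and $\Delta u_2$ are small. The same stable equations bound the second moments. Now apply Lemma 1. ∎

## 4 Main result

**Theorem 3.** *Suppose A1–A3 hold, and let $\sigma\to0$.*

*(i) If $\lambda>0$, then*
$$\frac{\log(\mathcal J(\sigma)-\mathcal J_0)}{\log\sigma}\longrightarrow\theta=\begin{cases}\dfrac{2(\lambda+\Lambda)}{3\lambda+\Lambda},&\Lambda\le\lambda,\\[3mm]\dfrac{2\Lambda}{\lambda+\Lambda},&\Lambda\ge\lambda.\end{cases}$$

*(ii) If $\lambda>0$, then $\mathcal J_{\rm lin}(\sigma)-\mathcal J_0\asymp1/\log(1/\sigma)$ and $\mathcal J_{\rm ti}(\sigma)-\mathcal J_0\asymp1$.*

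*(iii) If $\lambda<0$, then $0\le\mathcal J(\sigma)-\mathcal J_0\le\mathcal J_{\rm ti}(\sigma)-\mathcal J_0\lesssim\sigma^2$.*

The proof is given in Section 6. Complex eigenvalues and Jordan blocks are allowed. In (i) and (ii), $F$ may also have eigenvalues on the imaginary axis.

## 5 Structure of the near-optimal strategies

### 5.1 Origin of the exponent

This subsection is informal. Player 1 periodically rounds its needed state to a grid of spacing $\delta$, at cost $\delta^2$. Player 2 rounds its copy too, and usually reaches exactly the same point. A fraction $\sigma/\delta$ of the roundings are too close to call.

On those occasions Player 1 writes the parity of the correct grid point into a spare mode, using a perturbation of size $\rho$. Player 2 can read it after a delay of $\Lambda^{-1}\log(1/\rho)$. Meanwhile a wrong rounding grows to $\delta\rho^{-\lambda/\Lambda}$. The total cost is about
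$$\delta^2+\frac\sigma\delta\left(\rho^2+\delta^2\rho^{-2\lambda/\Lambda}\right),\qquad \delta\ge\sigma,$$
and its minimum has order $\sigma^\theta$. When $\Lambda<\lambda$, the grid is coarse and messages are rare. When $\Lambda>\lambda$, the grid is as fine as the noise and messages are sent all the time.

### 5.2 An independent loop can lower the cost

If $(\mathbb C,\mathbb A)$ is detectable and $\lambda>0$, then $\theta=2/3$. Spare modes require exact unobservability, which arises for example when part of the plant is decoupled.

Given $\alpha_a,\alpha_b>0$, let Player 1 control two scalar loops $j\in\{a,b\}$:
$$dx_j=\alpha_j(-3x_j+u_j)\,dt-2\alpha_j\,dw_j,\qquad dy_j=x_j\,dt+dw_j,\qquad z_j=u_j-2x_j .$$
Let Player 2 have
$$dx_2=(-x_2+u_2)\,dt,\qquad dy_2=x_2\,dt+dw_2,\qquad z_2=u_2-2x_a .$$

Assumptions A1–A3 hold. All four Riccati solutions of [1] vanish, as do $\Phi$, $\Psi$ and $\mathcal J_0$. The eigenvalues of $F$ are $\alpha_a,\alpha_b,-1$, and $u_2=2\xi_a$. The unstable mode of loop $a$ has $\zeta_a=\xi_a$ and is visible in $u_2$. That of loop $b$ is invisible. Thus $\lambda=\alpha_a$ and $\Lambda=\alpha_b$. Deleting loop $b$ gives $\Lambda=0$.

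**Corollary 4.** *Every $\theta\in[2/3,2)$ occurs. Without loop $b$, the optimal cost of this plant is $\sigma^{2/3+o(1)}$. With it, the optimal cost is $\sigma^{\theta+o(1)}$, where $\theta\to2$ as $\alpha_b/\alpha_a\to\infty$.*

Loop $b$ shares no dynamics, noise, or cost with the rest of the plant.

### 5.3 The choice of stability notion

**Corollary 5.** *If $\lambda>0$, there is $c>0$ with the following property. Take finite-dimensional, strictly proper LTI controllers $y_1\mapsto u_1$ and $(y_1,y_2)\mapsto u_2$ with separate states. If the closed-loop state matrix is Hurwitz, then the cost is at least $\mathcal J_0+c$, even at $\sigma=0$.*

**Proof.** Such a pair is admissible for every $\sigma$, and its cost is continuous in $\sigma$. Apply Theorem 3(ii). ∎

So for $\lambda>0$, stability of a joint realization and stability of separate realizations give different optimal values. It matters that $u_1$ is not transmitted. If it were sent with noise $\sigma$, Player 2 could run the stable filters in (4) and (5), and the proof of Lemma 2(ii) would give a loss of $O(\sigma^2)$.

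## 6 Proofs

For part (iii), let Player 1 use (1), and take $d\hat a=F_a\hat a\,dt+\Pi G\,dr$ in Lemma 2(ii). The lower bound is Lemma 1.

From now on $\lambda>0$, $\sigma$ is small, and $\ell=\log(1/\sigma)$. Fix a complex row vector $p\neq0$ with
$$pF=\mu p,\qquad \operatorname{Re}\mu=\lambda,\qquad p\,\mathcal N=0 .$$

### 6.1 Upper bounds

Player 1 runs $d\zeta=F\zeta\,dt+G\,dy_1$ with $u_1=K_1\zeta$. At times $t_k=k\tau$, with $\tau\ge1$, it adds a jump $j_k=\zeta_k^+-\zeta_k^-$ to its state.

Between jumps, the pair $(\zeta-\zeta^*,\,E_1^{\mathsf T}\zeta-\hat x)$ obeys a noise-free block-triangular equation with diagonal blocks $A_K,A_M$. Both $\Delta x_1$ and $\Delta u_1$ are linear functions of this pair. Hence
$$\|\zeta-\zeta^*\|^2+\|\Delta x_1\|^2+\|\Delta u_1\|^2\lesssim\limsup_{T\to\infty}\frac1T\sum_{t_k\le T}\mathbb E|j_k|^2. \tag{6}$$

**Proof of the upper bounds in (ii).** Reset $\zeta$ to zero at each $t_k$. For large $\tau$, the pair above contracts enough over a period that $\mathbb E|j_k|^2\lesssim1$. Player 2 runs a copy driven by $r$, with the same resets. Then $\mathcal E\lesssim1/\tau+\sigma^2e^{2|F|\tau}$. Take $\tau=\ell/(2|F|)$ and apply Lemma 2(ii). For $\mathcal J_{\rm ti}$, use a block-diagonal stabilizing controller, which exists by A2. ∎

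**Proof of the upper bound in (i).** We fix a small constant $c>0$ and then a large constant $\tau$. The parameters $\delta,\rho$ will satisfy $4\sigma\ell\le\delta\le\min(1,\rho)$ and $\rho\le\ell$.

- If $\Lambda>0$, put $\Pi_0=\Pi$. Let $\Theta$ be the spectral projection of $F$ for real parts at least $\Lambda$, and let $q$ be a unit vector in $\mathcal N\cap\operatorname{range}\Theta$.
- If $\Lambda=0$, put $\Pi_0=I$ and $\rho=\ell$. Let $\Theta$ be the spectral projection for real parts at least $\lambda$, and let $q$ be a unit vector in its range.

Given the past of $y_1$ at $t_{k-1}$, the vector $\Pi_0\zeta_k^-$ is Gaussian with a fixed covariance. This covariance is nonzero because $pG\ne0$. Rotate the rows of $\Pi_0$ so that every coordinate has positive variance.

Call $k$ a *close call* if some coordinate of $\Pi_0\zeta^-_k$ is within $2\sigma\ell$ of $\delta(\mathbb Z+\frac12)$. This has probability $\lesssim\sigma\ell/\delta$.

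*Player 1.* Divide the indices into epochs of length $\lceil\sigma^{-2}\rceil$. At the first index of an epoch, reset $\zeta$ to zero if $|\zeta_k^-|\le\ell$, and otherwise do nothing. At every other index, perform two steps.

1. Round each coordinate of $\Pi_0\zeta$ to $\delta\mathbb Z$, by a jump in the range of $\Pi_0^{\mathsf T}$.
2. If $k$ is a close call, encode the parities of the resulting integers as $m\in\{1,\dots,2^n\}$. Move $\zeta$ along $q$ to the nearest point at which $q^{\mathsf T}\Theta\zeta\in\rho\,(m+(2^n+1)\mathbb Z)$.

Reset jumps are at most $\ell$, and all other jumps are at most $C_n\rho$, where $C_n$ depends only on $n$. The right side of (6) is
$$\lesssim\sigma^2\ell^2+\delta^2+(\sigma\ell/\delta)\rho^2. \tag{7}$$
For large $\tau$, we always have $|\zeta_k^--\zeta^*(t_k)|\le c\ell$.

*Reading a message.* We have $\zeta_{k+1}^-=e^{F\tau}\zeta_k^++I_k$, where $I_k=\int_{t_k}^{t_{k+1}}e^{F(t_{k+1}-s)}G\,dy_1$. Player 2 knows the corresponding integral $I_k'$ of $dr$.

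Call an epoch *regular* if $|\zeta^*(t_k)|\le c\ell$ and $|I'_k-I_k|\le\sigma\ell$ at all its indices. By Gaussian tails, an epoch is irregular with probability at most $\sigma^{10}$. In a regular epoch $|\zeta_k^-|\le2c\ell$, so the initial reset takes place.

Put $\Gamma=e^{-F\tau}\Theta$. For every $d\ge1$,
$$\Theta\zeta_k^+=-\sum_{i=1}^{d}\Gamma^iI_{k+i-1}-\sum_{i=1}^{d-1}\Gamma^ij_{k+i}+\Gamma^d\zeta^-_{k+d}.$$
Take $\tau$ so large that $(C_n+1)\sum_{i\ge1}|\Gamma^i|\le1/10$. Let $d\geq1$ be least with $|\Gamma^d|\ell\le\rho/10$. If $k$ and $k+d$ lie in one regular epoch, then at time $t_{k+d}$ Player 2 knows $q^{\mathsf T}\Theta\zeta_k^+$ to within $\rho/5$. It can therefore read any message sent at $t_k$.

*Decoding.* Under the same conditions, we claim that Player 2 knows $\Pi_0\zeta_k^+$ exactly at time $t_{k+d}$. This is true at the reset. If it is true for $k-1$, then Player 2 knows $\Pi_0\zeta_k^-$ to within $\sigma\ell\le\delta/4$. That value and the parities together determine the grid point.

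Suppose $\Lambda>0$. If Player 2's value is farther than $\sigma\ell$ from every rounding boundary, its own rounding is correct. Otherwise $k$ is a close call, and it reads the parities. Step 2 does not change $\Pi_0\zeta$, because $q\in\mathcal N$. So Player 2 never needs to know whether an unread message was sent.

Suppose $\Lambda=0$, so that $d=1$. Without a message, $|q^{\mathsf T}\Theta\zeta_k^+|\le\rho/5$ for small $c$. The reading therefore shows whether a message was sent. If none was sent, Player 2's own rounding is correct. Otherwise it uses the parities and repeats Step 2 itself. This proves the claim.

*The estimate.* For $t\in[t_k,t_{k+1})$, Player 2 starts from the decoded state at index $k-d$, or from the last reset if that is later. It propagates a copy driven by $r$, applying Step 1 only. It takes for $\hat a$ the resulting estimate of $\Pi\zeta$, projected onto the ball of radius $1/\sigma$.

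Since $a$ is Gaussian with bounded variance, the projection and the irregular epochs contribute $O(\sigma^2)$ to the mean-square error. So does the link noise after $t_k$. In a regular epoch, the copy is exact at $t_k$ unless one of the last $d$ indices is a close call. That event has probability $\lesssim d\sigma\ell/\delta$.

If $\Lambda=0$, the error on that event is $\lesssim\ell$. With (7), we get $\mathcal E\lesssim\ell^3(\delta^2+\sigma/\delta)$. Take $\delta=\sigma^{1/3}$.

If $\Lambda>0$, the error is multiplied by a fixed conjugate of $e^{F_a\tau}$ and gains $O(\delta)$ at each step. For any fixed $\eta\in(0,\Lambda)$, it is therefore $\lesssim\delta e^{(\lambda+\eta)\tau d}$. Minimality of $d$ gives $e^{(\Lambda-\eta)\tau d}\lesssim\ell/\rho$ and $d\lesssim\ell$. Thus
$$\mathcal E\lesssim\delta^2+\frac{\sigma\ell^2}{\delta}\Big(\rho^2+\delta^2(\ell/\rho)^{2(\lambda+\eta)/(\Lambda-\eta)}\Big).$$
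Take $\rho=\delta^{\Lambda/(\lambda+\Lambda)}$. Take $\delta=\sigma^{\theta/2}$ if $\Lambda<\lambda$, and $\delta=4\sigma\ell$ otherwise. Since $\eta$ is arbitrary, $\mathcal E\le\sigma^{\theta-o(1)}$. Lemma 2(ii) completes the proof. ∎

### 6.2 Shifting the measurement

Fix an admissible pair with finite cost, and take $\hat a$ from Lemma 2(i). Put $\bar y=(y_1,y_2^\circ)$, and let $\bar\xi$ be $\xi$ minus the response of $x$ to $u_2$. Then
$$d\bar y=C_2\bar\xi\,dt+d\nu,\qquad d\bar\xi=\big(A_L\bar\xi+B_2E_1(K_1\zeta^*+\Delta u_1)\big)dt-L\,d\bar y. \tag{8}$$
The path $\omega=(\xi_0,\bar y)$ is independent of $w_0$. Let $P_0$ be its law and $\mathcal F_t$ its filtration.

We use Girsanov's theorem in the following form [17, Chapter 7]. Suppose a causal drift is square integrable almost surely under both the law of the process and Wiener measure. Then these measures are equivalent on finite intervals, with the usual exponential density.

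For a deterministic $h\in L^2$, let $\bar h$ be the path with $y_1$ component $\int_0^th$ and all other components zero. Let $P_1$ be the law of $\omega+\bar h$. For a functional $f$, write
$$f^0=f,\qquad f^1(\omega)=f(\omega-\bar h),\qquad \partial f=f^1-f^0 .$$
Under $P_1$, $f^1$ has the law that $f$ has under $P_0$.

**Lemma 6.** *If $\int|h|^2\le\sigma^2$, then*
$$\int|\partial a_t|^2\,d(P_0\wedge P_1)\le8\,\mathbb E|a_t-\hat a_t|^2,$$
*where the minimum of the measures is taken on $\mathcal F_t$.*

**Proof.** The map $(\omega,w_0)\mapsto(\omega+\bar h,\ w_0-\sigma^{-1}\int h)$ leaves $(r,y_2^\circ)$, and hence $\hat a$, unchanged. So $a^0_t-\hat a_t$ under the original product law and $a^1_t-\hat a_t$ under its image have the same mean square. The minimum of the two laws of $w_0$ has mass at least $1/2$. Integrate $|\partial a|^2\le2|a^0-\hat a|^2+2|a^1-\hat a|^2$ against the product of the two minima. ∎

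### 6.3 Lower bounds for linear strategies

**Lemma 7.** *There are $c,C>0$ with the following property. Suppose $\gamma_1$ is linear, $T=\lceil C\ell\rceil$, and $\int\mathbb E|e|^2\le c$ over every unit subinterval of $[t_0,t_0+T]$. Then $\mathbb E|a-\hat a|^2\ge c$ at time $t_0+T$.*

**Proof.** Measure time from $t_0$. Choose $\eta\in(0,\lambda)$ that is not the real part of an eigenvalue of $F$, and put $|f|_\eta^2=\int_0^Te^{2\eta(T-t)}|f|^2$.

Adding a drift $f$ to $\nu_1$ on $[0,T]$ changes $e$ by a deterministic function $e[f]$, with first component $v[f]$. Since $e_t$ is a Wiener integral of $\nu_1$, we have $|e[f](t)|^2\lesssim\mathbb E|e_t|^2\int_0^t|f|^2$. Summing over unit intervals gives $|e[f]|_\eta\lesssim\sqrt c\,|f|_\eta$.

Split $\mathbb R^n$ into the fast and slow spectral subspaces of $F$, with real parts above and below $\eta$. Fix a fast vector $\phi_T$ with $p\phi_T\ne0$. Given $\bar v\in L^2$, solve
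$$\dot\phi=F\phi-G\bar v,$$
with the fast part of $\phi(T)$ equal to $\phi_T$ and the slow part of $\phi(0)$ equal to zero. Since $F-\eta I$ has no imaginary eigenvalue,
$$|\phi|_\eta+e^{\eta T}|\phi(0)|\lesssim|\phi_T|+|\bar v|_\eta$$
uniformly in $T$. Put $f=-\bar C\phi-\bar v$, so that $\dot\phi=A_K\phi+Gf$. For small $c$, the affine map $\bar v\mapsto v[f]$ is a contraction. At its fixed point, $|f|_\eta\lesssim1$.

By (5), this drift changes $\zeta^*$ by $\phi-e^{A_Kt}\phi(0)$, and it adds the drift $h=-\bar Ce^{A_Kt}\phi(0)$ to $y_1$. For large $C$, we get $\int_0^T|h|^2\le\sigma^2$ and $|\partial a_T|\gtrsim1$. By (8), the shift $\bar h$ adds to $\nu$ a deterministic drift of bounded $L^2$ norm. So $P_0\wedge P_1$ has mass bounded below on $\mathcal F_T$. Apply Lemma 6 and decrease $c$ if necessary. ∎

**Proof of the lower bounds in (ii).** Averaging Lemma 7 over $t_0$ gives $\|a-\hat a\|^2+T\|e\|^2\ge c$, so $\mathcal E\gtrsim1/\ell$.

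If $\gamma_1$ is time-invariant, then $e$ is a convolution with $d\nu_1$ started at time zero. Hence $\mathbb E|e_t|^2\le\|e\|^2$ for all $t$. Either $\|e\|^2>c$, or Lemma 7 applies at every $t_0$. In both cases $\mathcal E\gtrsim1$. Lemma 2(i) gives the result. ∎

### 6.4 The lower bound for arbitrary strategies

**Proof of the lower bound in (i).** Put $\varepsilon^2=\mathcal E+\sigma^2$. Since $\theta<2$, Lemma 2(i) shows that it suffices to prove $\varepsilon\ge\sigma^{\theta/2+o(1)}$, uniformly in the strategies. We may assume that $\varepsilon$ is small. Fix a small $\eta>0$, on which constants may depend.

Let $g(t)=\mathbb E|e_t|^2+\mathbb E|a_t-\hat a_t|^2$. By averaging over a long interval, there is a time $t_0$ such that
$$\int_0^\infty e^{-2\eta t}g(t_0+t)\,dt+\sum_{k\ge0}e^{-2\eta k}g(t_0+k)\lesssim\varepsilon^2. \tag{9}$$
Measure time from $t_0$. Take $h=\sigma h_0$, where $h_0$ is a fixed real function of unit norm, supported on $[0,1]$, with $\int e^{-\mu t}pGh_0\,dt\ne0$.

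Let $\iota$ be a fair bit, and draw $\omega$ from $P_\iota$. Write $\bar P,\bar{\mathbb E}$ for this experiment, and $\pi_t=\bar P(\iota=1\mid\mathcal F_t)$. Then $\pi_0=\frac12$. Define
$$[f]_t^2=\bar{\mathbb E}\big[\pi_t(1-\pi_t)|f|^2\big].$$
If $f$ is $\mathcal F_s$-measurable and $s\le t$, then
$$[f]_t^2\le[f]_s^2\le\int|f|^2\,d(P_0\wedge P_1),$$
with the minimum taken on $\mathcal F_s$. The first inequality holds because $\pi(1-\pi)$ is a supermartingale. With Lemma 6, this gives
$$[\partial e_s]_t^2+[\partial a_s]_t^2\lesssim g(s),\qquad s\le t. \tag{10}$$

*Step 1: the bit is revealed no faster than the spare modes grow.* Fix $\alpha>\lambda$. By (5),
$$\frac{d}{dt}\partial\zeta^*=(F-\alpha\Pi^{\mathsf T}\Pi)\,\partial\zeta^*+\alpha\Pi^{\mathsf T}\partial a-G(h+\partial v).$$
The eigenvalues of $F-\alpha\Pi^{\mathsf T}\Pi$ have real parts at most $\Lambda$.

The drifts of $\bar y$ under $P_1$ and $P_0$ differ by $D=E_1h+C_2\partial\bar\xi$. By (8), $\partial\bar\xi$ is a convolution of $(h,\partial a,\partial e)$ with a kernel of size $\lesssim e^{(\Lambda+\eta)t}$. Minkowski's inequality, (9) and (10) give
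$$[D_t]_t\lesssim|h(t)|+\varepsilon e^{(\Lambda+2\eta)t}.$$
The martingale $\pi$ has quadratic variation $\int\pi^2(1-\pi)^2D^{\mathsf T}V^{-1}D\,dt$. Hence
$$\bar{\mathbb E}\big(\pi_t-\tfrac12\big)^2\lesssim\varepsilon^2e^{2(\Lambda+2\eta)t}. \tag{11}$$

*Step 2: Player 1 must cancel the shift.* If $\Lambda\ge\lambda$, put $\Theta=p$. If $\Lambda<\lambda$, let $\Theta$ be a real matrix of full row rank whose kernel is the spectral subspace of $F$ for real parts at most $\Lambda$. In both cases $\Theta F=F_+\Theta$ for a matrix $F_+$, and $b=\Theta\zeta^*$ is a linear function of $a$. Take $\eta$ so small that the eigenvalues of $F_+$ have real parts above $4\eta$, and above $\Lambda+4\eta$ in the second case.

Define
$$W=\int_0^\infty e^{-F_+s}\Theta Gv\,ds,\qquad \beta=\int_0^1e^{-F_+s}\Theta Gh\,ds,\qquad N=W^\iota+\iota\beta .$$
For integers $k\ge1$, equation (5) gives
$$N=b_0+\int_0^ke^{-F_+s}\Theta G\,dy_1-e^{-F_+k}b_k^\iota+\int_k^\infty e^{-F_+s}\Theta Gv^\iota ds .$$
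The first two terms are $\mathcal F_k$-measurable. The mean conditional variance of $b_k^\iota$ is $[\partial b_k]_k^2$. By (9) and (10),
$$\bar{\mathbb E}\big|e^{F_+k}(N-\bar{\mathbb E}[N\mid\mathcal F_k])\big|^2\lesssim\varepsilon^2e^{2\eta k}. \tag{12}$$
This also holds for $k=0$, since $\bar{\mathbb E}|N|^2\lesssim\varepsilon^2$.

Let $W_k=\mathbb E_{P_0}[W\mid\mathcal F_k]$, and consider the conditional covariance
$$c_k=\bar{\mathbb E}[(\iota-\pi_k)N\mid\mathcal F_k]=\pi_k(1-\pi_k)(\beta+\partial W_k).$$
It tends to zero in $L^1$ by (12), and it satisfies
$$c_k-\bar{\mathbb E}[c_{k+1}\mid\mathcal F_k]=\bar{\mathbb E}\big[(\pi_{k+1}-\pi_k)(N-\bar{\mathbb E}[N\mid\mathcal F_k])\,\big|\,\mathcal F_k\big].$$
Sum over $k\geq T$, and apply Cauchy–Schwarz with (11) and (12). For every integer $T\ge0$,
$$\bar{\mathbb E}|e^{F_+T}c_T|\lesssim\sum_{k\ge T}\big|e^{-F_+(k-T)}\big|\;\varepsilon e^{\eta k}\min\big(1,\varepsilon e^{(\Lambda+2\eta)k}\big). \tag{13}$$

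*Step 3: the case $\Lambda\ge\lambda$.* The shift does not affect $\mathcal F_0$, so $c_0=\beta/4$ and $|c_0|\asymp\sigma$. With $T=0$, the terms of (13) first increase and then decrease geometrically. Therefore
$$\sigma\lesssim\varepsilon^{\,1+(\lambda-\eta)/(\Lambda+2\eta)} .$$
Letting $\eta\to0$ proves this case.

*Step 4: the case $\Lambda<\lambda$, comparison with a linear loop.* Put $\kappa=\Lambda+3\eta$. Let $c_*>0$ be a small constant, and let $T$ be the largest integer with $\varepsilon e^{(\lambda+\eta+\kappa)T}\le c_*$. Define
$$\rho=e^{-\kappa T},\qquad Z=e^{F_+T}W_T,\qquad s=e^{F_+T}\beta .$$
By (9), the choice of $h_0$, and $\sigma\le\varepsilon$,
$$\mathbb E_{P_0}|Z|^2\lesssim c_*^2\rho^2,\qquad \sigma e^{\lambda T}\lesssim|s|\lesssim c_*\rho. \tag{14}$$
By (13),
$$\bar{\mathbb E}\big[\pi_T(1-\pi_T)\,|s+\partial Z|\big]\lesssim\varepsilon^2/\rho. \tag{15}$$

Let $(\zeta^\flat,\xi^\flat)$ solve
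$$d\zeta^\flat=F\zeta^\flat dt+G\,dy_1,\qquad d\xi^\flat=(A_L\xi^\flat+B_2E_1K_1\zeta^\flat)\,dt-L\,d\bar y,$$
starting from $(\zeta^*,\bar\xi)$ at time $0$. Let $P^\flat$ agree with $P_0$ on $\mathcal F_0$ and give $\bar y$ the drift $C_2\xi^\flat$ afterward. On $\mathcal F_T$, put $\mathcal L=dP_0/dP^\flat$. We claim that
$$\mathcal B=\{|Z|\le2\rho,\ |\log\mathcal L|>1\}\quad\text{satisfies}\quad P_0(\mathcal B)\lesssim\varepsilon^2/\rho^2. \tag{16}$$

To see this, note that $\phi=\zeta^*-\zeta^\flat$ solves $\dot\phi=F\phi-Gv$ with $\phi(0)=0$. Also $\Theta\phi(T)=U-Z$, where
$$U=\mathbb E_{P_0}\Big[\int_T^\infty e^{-F_+(t-T)}\Theta Gv\,dt\,\Big|\,\mathcal F_T\Big].$$
Integrate $\Theta\phi$ backward from $T$, and integrate the remaining modes forward from $0$. This gives
$$\int_0^T|\bar\xi-\xi^\flat|^2\lesssim|Z|^2+\mathcal Q,\qquad \mathcal Q=|U|^2+e^{2(\Lambda+2\eta)T}\int_0^Te^{-2\eta t}|e|^2dt .$$
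By (9) and Markov's inequality, $P_0(\mathcal Q>e^{-2\eta T})\lesssim\varepsilon^2/\rho^2$.

Under $P_0$, $\log\mathcal L$ is a continuous martingale plus half its quadratic variation. On $\{|Z|\le2\rho,\ \mathcal Q\le e^{-2\eta T}\}$, that variation is $\lesssim e^{-2\eta T}$. By the exponential martingale inequality, this event and $|\log\mathcal L|>1$ occur together with probability at most $2\exp(-ce^{2\eta T})$. This is $\lesssim\varepsilon^2$, because $T\asymp\log(1/\varepsilon)$. So (16) holds.

Let $P_1^\flat$ be the shift of $P^\flat$ by $\bar h$. Their drifts differ by a deterministic function of $L^2(0,T)$ norm $\lesssim\sigma e^{(\lambda+\eta)T}\le\rho$. Hence, on $\mathcal F_T$,
$$\|P_1^\flat-P^\flat\|_{TV}\lesssim\sigma e^{(\lambda+\eta)T},\qquad P^\flat\big(dP_1^\flat/dP^\flat<\tfrac12\big)\lesssim\varepsilon^2. \tag{17}$$

*Step 5: a test function.* Choose a 3-Lipschitz function $f$ with $|f|\le2\rho$, such that $f(x)=s^{\mathsf T}x/|s|$ for $|x|\le\rho$ and $f(x)=0$ for $|x|\ge2\rho$. Put
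$$\mathcal A=\{|Z|\le2\rho,\ |\log\mathcal L|\le1\},\qquad \chi=f(Z)\,1_{\mathcal A}.$$
We use the superscripts $0,1$ for events as we do for functionals. By (14) and (17),
$$\big|\mathbb E^\flat(\chi^0-\chi^1)\big|\lesssim\rho\,\sigma e^{(\lambda+\eta)T}\lesssim e^{-2\eta T}|s|. \tag{18}$$

We now bound the same expectation from below. Let
$$\mathcal S=\mathcal A^0\cup\big(\mathcal A^1\cap\{dP_1^\flat/dP^\flat\ge\tfrac12\}\big),\qquad \mathcal G=\{\tfrac14\le\pi_T\le\tfrac34\}\setminus(\mathcal B^0\cup\mathcal B^1).$$

- On $\mathcal S$ we have $dP^\flat\lesssim d\bar P$. By (17), the complement of $\mathcal S$ contributes $O(\rho\varepsilon^2)$.
- Where $\frac14\le\pi_T\le\frac34$, the measures $P_0,P_1,\bar P$ are comparable. So (11) and (16) give $\bar P(\mathcal G^c)\lesssim\varepsilon^2/\rho^2$, and $\mathcal S\setminus\mathcal G$ contributes $O(\varepsilon^2/\rho)$.
- On $\mathcal G$ we have $\chi^i=f(Z^i)$ for $i=0,1$. By (15), replacing $Z^1$ with $Z^0-s$ on $\mathcal S\cap\mathcal G$ costs $O(\varepsilon^2/\rho)$.

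Therefore
$$\mathbb E^\flat(\chi^0-\chi^1)=\mathbb E^\flat\big[1_{\mathcal S\cap\mathcal G}\,(f(Z)-f(Z-s))\big]+O(\varepsilon^2/\rho).$$

For small $c_*$, the set $\mathcal G\cap\{|Z|\le\rho/2\}$ has $P_0$-measure at least $\frac12$, by (14) and $\varepsilon/\rho\le c_*$. It lies in $\mathcal A^0$, so its $P^\flat$-measure is at least $1/6$. On this set the integrand equals $|s|$.

The rest of $\mathcal S\cap\mathcal G$ has $P^\flat$-measure $\lesssim P_0(|Z|>\rho/2)\lesssim c_*^2$. There the integrand is at least $-3|s|$. For small $c_*$, the main term is thus at least $|s|/10$.

Comparing with (18) gives $|s|\lesssim\varepsilon^2/\rho$ for small $\varepsilon$. By (14) and the choice of $T$,
$$\sigma\lesssim\varepsilon^2e^{-(\lambda-\kappa)T}\lesssim\varepsilon^{\,2+(\lambda-\kappa)/(\lambda+\eta+\kappa)} .$$
As $\eta\to0$, the exponent tends to $(3\lambda+\Lambda)/(\lambda+\Lambda)=2/\theta$. This completes the proof. ∎

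## 7 Summary

We determined how the optimal two-player cost responds to a slightly noisy link when Player 2 needs an exponentially unstable mode of Player 1's controller. Time-invariant linear strategies cannot approach the noiseless cost, and time-varying linear strategies approach it only logarithmically. Nonlinear strategies approach it at a power rate, whose exact exponent depends only on the ratio $\Lambda/\lambda$ computed from the noiseless solution.

Theorem 3(i) does not determine constants or logarithmic factors. The case $\lambda=0$ and networks with more than two players are not covered here.
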